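\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\h}[1]{\mathbf{#1}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\argmin}{\operatornamewithlimits{argmin}}
\newcommand{\Anc}{\operatorname{Anc}}
\newcommand{\Lft}{\operatorname{Left}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\title{The Smoothed Complexity of Weakly Convex Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the cost of finding an $\eps$-stationary point of the sum of a smooth convex function and a weakly convex function on $\R^n$, after a random linear term has been added. The alternating direction method of multipliers (ADMM) and its linearized variant (LADMM) need $O(\min\{\eps^{-2},\,C^n\log(1/\eps)\})$ iterations in expectation, without any Kurdyka--\L ojasiewicz assumption. Our main result is that no algorithm can substantially improve either term. For every $\alpha>0$, any randomized method with derivative and proximal oracles needs $\eps^{-2+\alpha}$ queries already in dimension $O(\log^2(1/\eps))$, even when the perturbation has constant norm. Moreover, no method admits a bound of the form $2^{o(n)}\operatorname{polylog}(1/\eps)$. Random tilting therefore removes the worst-case rate in fixed dimension, but leaves its exponent intact in polylogarithmic dimension.
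\end{abstract}

\section{Introduction}

Many models in statistics and signal processing combine a smooth convex loss with a weakly convex penalty. Splitting methods often solve them to high accuracy in few iterations. The general theory promises much less: a point with a subgradient of norm at most $\eps$ after $O(\eps^{-2})$ iterations. It is natural to suspect that this rate is caused by exceptional instances.

Our starting point is the work of \citet{mei2026}, who proved that ADMM and LADMM converge along subsequences to directional stationary (d-stationary) points of such problems. Related analyses appear in \citet{hong2016}, \citet{li2015} and \citet{themelis2020}. Mei et al.\ deliberately avoid the Kurdyka--\L ojasiewicz (KL) property \citep{attouch2013}, the usual route to full convergence and fast rates. We ask how fast these methods, or any others, can be on a \emph{typical} problem in their setting.

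The standard model of a typical problem adds a random linear term, called a tilt, to an arbitrary objective. Almost every tilt makes the critical points of a lower-$C^2$ function nondegenerate \citep{dl2011}. For semi-algebraic objectives it also gives finitely many critical points and quadratic growth at local minimizers \citep{dil2016}, which \citet{davis2022} use to analyze proximal methods. These statements are qualitative. Their quantitative counterpart is smoothed analysis \citep{spielman2004}, which asks:
\begin{quote}
After a random tilt of size $\delta$, can an $\eps$-stationary point be found in a number of steps polynomial in $n$, $1/\delta$ and $\log(1/\eps)$?
\end{quote}

Random perturbations are known to help on special classes. Examples are regularized nonconvex quadratics \citep{cd2020} and the radially monotone functions of \citet{cortild2026}, who obtain logarithmic dependence on $\eps$ under Wishart perturbations. The known lower bounds for stationary points do not answer the question. The $\eps^{-2}$ bound of \citet{carmon2020} uses dimension of order at least $\eps^{-2}$, where a random tilt of unit norm has entries of order $\eps$. The lower bounds in fixed dimension \citep{vavasis1993,hollender2023} concern untilted functions, and Theorem~\ref{thm:upper} shows that on bounded sublevel sets no such bound survives a tilt.

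We answer the question negatively, with the optimal exponent of $\eps$. The difficulty is to build features of size $\eps$ that withstand a far larger perturbation in every coordinate. We store each variable of the construction as an average of rapidly oscillating functions of many coordinates. This reduces the tilt to a small fraction of that variable's own scale, however fine the scale is. We then arrange the variables on a tree, so that fine variables trigger coarser ones and no stationary point exists until the root has been triggered.

Several ingredients have antecedents. Hiding a chain behind random vectors follows \citet{woodworth2016} and \citet{carmon2020}. Averaging out a perturbation is used for Nash equilibria by \citet{bood2020}, and recursive checkpoints are used for local search by \citet{hubacek2020}. The upper bound uses the parametrization of \citet{minty1962}, as do \citet{dl2011}.

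Our contributions are the following.
\begin{enumerate}
\item Under a random tilt, ADMM and LADMM need $O(\min\{\eps^{-2},C^n\log(1/\eps)\})$ expected iterations for every weakly convex penalty (Theorem~\ref{thm:upper}).
\item Under a tilt of constant norm, every randomized algorithm needs $\eps^{-2+\alpha}$ queries in dimension $O(\log^2(1/\eps))$ (Theorem~\ref{thm:eps}).
\item Every bound that is polynomial in $\log(1/\eps)$ must be exponential in $n$, whatever the algorithm (Theorem~\ref{thm:dim}).
\end{enumerate}

Section~\ref{sec:form} states the problem, the algorithms and the query model. Section~\ref{sec:theory} proves the upper bound and a general lower bound indexed by a tree. Section~\ref{sec:cases} derives the two main theorems by choosing the tree, and Section~\ref{sec:concl} concludes.

\section{Formulation and algorithms}\label{sec:form}

We consider
\begin{equation}\label{prob}
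\min_{\x\in\R^n}\ \zeta_{\h c}(\x)\triangleq f(\x)+g(\x)-\langle\h c,\x\rangle ,
\end{equation}
where $f$ is smooth and convex and $g$ is weakly convex. The functions are fixed first. The tilt $\h c$ is then drawn uniformly from $[-\delta/\sqrt n,\delta/\sqrt n]^n$, so that $\|\h c\|\le\delta$ in the Euclidean norm.

\begin{definition}[weak convexity and stationarity]
A function $\zeta:\R^n\to\R$ is $\sigma$-weakly convex if $\zeta+\frac\sigma2\|\cdot\|^2$ is convex. Its subdifferential $\partial\zeta(\x)$ consists of the vectors $\h p$ with
\begin{equation}\label{eq:wc}
\zeta(\y)\ge\zeta(\x)+\langle\h p,\y-\x\rangle-\tfrac\sigma2\|\y-\x\|^2\qquad\forall\,\y .
\end{equation}
A point $\x$ is $\eps$-stationary if $\partial\zeta(\x)$ contains a vector of norm at most $\eps$. The case $\eps=0$ is d-stationarity.
\end{definition}

\subsection{ADMM and linearized ADMM}

For a penalty $\rho>0$, let
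\[
\mathcal L(\x,\z;\h v)\triangleq f(\z)+g(\x)-\langle\h c,\x\rangle+\rho\langle\h v,\x-\z\rangle+\tfrac\rho2\|\x-\z\|^2 .
\]
ADMM is the iteration
\begin{equation}\label{admm}
\left\{\begin{array}{l}
\x^{t+1}=\argmin_{\x}\mathcal L(\x,\z^t;\h v^t),\\
\z^{t+1}=\argmin_{\z}\mathcal L(\x^{t+1},\z;\h v^t),\\
\h v^{t+1}=\h v^t+\x^{t+1}-\z^{t+1}.
\end{array}\right.
\end{equation}
LADMM replaces $f$ by its linearization at $\z^t$ in the second line. We start from $\z^{-1}=\z^0=\x^0$ and $\h v^0=\nabla f(\x^0)/\rho$. Put $j=0$ for ADMM and $j=1$ for LADMM. The optimality conditions give
\begin{equation}\label{eq:opt}
\rho\h v^t=\nabla f(\z^{t-j}),\qquad
\boldsymbol\xi^{t+1}\triangleq\rho(\z^{t}-\h v^{t}-\x^{t+1})+\nabla f(\x^{t+1})\in\partial\zeta_{\h c}(\x^{t+1})
\end{equation}
for all $t\ge0$.

\subsection{General algorithms}

For the lower bounds we fix $f=\frac12\|\cdot\|^2$ and $\delta=1$. For $\Lambda\ge1$, let $\mathcal G_\Lambda$ be the class of $g\in C^\infty(\R^n)$ with $|g|\le1$ and $\|\nabla^2g\|\le\Lambda$ everywhere.

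An algorithm knows $f$ and $\h c$, may be randomized, and has unlimited computing power. It learns about $g$ through queries $(\y,\rho)$ with $\rho\in[\Lambda,\infty]$. The answer is the point
\[
\x=\argmin_{\x'}\ g(\x')+\tfrac\rho2\|\x'-\y\|^2\qquad(\x=\y\text{ if }\rho=\infty),
\]
together with the value and all derivatives of $g$ at $\x$. Ties are broken by any fixed rule. This model includes gradient and Newton methods, and ADMM and LADMM with any adaptive penalties $\rho_t\ge\Lambda$.

\begin{definition}[smoothed query complexity]
$Q_\Lambda(n,\eps)$ is the least number of queries with which some algorithm returns, for every $g\in\mathcal G_\Lambda$, an $\eps$-stationary point of \eqref{prob} with probability at least $1/2$. The probability is over $\h c$ and the algorithm's random choices.
\end{definition}

\section{Theoretical analysis}\label{sec:theory}

Section~\ref{sec:upper} analyzes ADMM and LADMM. Section~\ref{sec:avg} shows how to average out the tilt, Section~\ref{sec:hard} constructs the hard functions, and Section~\ref{sec:lower} proves the lower bound.

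\subsection{Smoothed complexity of ADMM and LADMM}\label{sec:upper}

We make the following assumptions.
\begin{enumerate}
\item[(A1)] $f$ is convex with $L$-Lipschitz gradient, and $g:\R^n\to\R$ is $\sigma$-weakly convex.
\item[(A2)] For all $\|\h c\|\le\delta$, we have $\zeta_{\h c}(\x^0)-\inf\zeta_{\h c}\le\Delta$, and $\{\zeta_{\h c}\le\zeta_{\h c}(\x^0)\}$ lies within distance $R$ of $\x^0$.
\item[(A3)] $\rho>\max\{\sigma,\sqrt2L\}$ for ADMM, and $\rho>\max\{\sigma,2L\}$ for LADMM.
\end{enumerate}
Condition (A3) covers the penalties allowed by \citet{mei2026}. It ensures that
\[
A\triangleq\tfrac12(1-jL/\rho)-(L/\rho)^2>0 .
\]
Dividing the objective by $\rho$ does not change the iterates, so the proofs take $\rho=1$. The first lemma adapts the descent estimates of Mei et al.

\begin{lemma}[sufficient decrease]\label{lem:dec}
Assume (A1) and (A3) with $\rho=1$. Put $e_t=\|\z^t-\z^{t-1}\|$, $d_t=(e_t^2+e_{t-1}^2)^{1/2}$ and $V_t=\mathcal L(\x^t,\z^t;\h v^t)+(jL^2+A/2)e_t^2$. Then $V_0=\zeta_{\h c}(\x^0)$, and for $t\ge1$,
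\[
V_{t-1}-V_t\ge\tfrac A2d_t^2,\qquad\|\boldsymbol\xi^t\|\le3d_t,\qquad0\le V_t-\zeta_{\h c}(\x^t)\le2d_t^2 .
\]
\end{lemma}

\begin{proof}
Consider the step that produces iterate $t$. The $\x$-update does not increase $\mathcal L$. The $\z$-update minimizes a $1$-strongly convex function that equals $\mathcal L$ at $\z^{t-1}$ and underestimates it by at most $jLe_t^2/2$ at $\z^t$. It therefore lowers $\mathcal L$ by at least $(1-jL)e_t^2/2$. By \eqref{eq:opt},
\[
\|\x^t-\z^t\|=\|\h v^t-\h v^{t-1}\|\le Le_{t-j}\le d_t ,
\]
so the dual update raises $\mathcal L$ by at most $L^2e_{t-j}^2$. Adding these changes gives the first inequality. The second follows from $\boldsymbol\xi^t=\z^{t-1}-\z^t+\nabla f(\x^t)-\nabla f(\z^{t-j})$.

For the third, omit the superscript $t$ and write
\[
\mathcal L-\zeta_{\h c}(\x)=\big[f(\z)+\langle\nabla f(\z),\x-\z\rangle-f(\x)\big]+\langle\h v-\nabla f(\z),\x-\z\rangle+\tfrac12\|\x-\z\|^2 .
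\]
The bracket lies in $[-\frac L2\|\x-\z\|^2,0]$, and $\|\h v-\nabla f(\z)\|\le jLe_t$. Since $jL<1/2$, the right side lies between $-jL^2e_t^2$ and $d_t^2$. Finally, $jL^2+A/2\le1$.
\end{proof}

\begin{theorem}\label{thm:upper}
Assume (A1)--(A3), let $0<\eps\le\delta$, and let $N_\eps$ be the number of $t\ge1$ with $\|\boldsymbol\xi^t\|>\eps$. For both ADMM and LADMM, $N_\eps\le18\rho\Delta/(A\eps^2)$ and
\[
\mathbb E\,N_\eps\le\frac{2\rho\Delta}{A\delta^2}+\frac{81}A\Big(\frac{36\rho R}\delta+81\Big)^n\Big\lceil\log_2\frac{3\delta}\eps\Big\rceil .
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:dec}, at most $2\Delta/(Ar^2)$ indices have $d_t>r$. Taking $r=\eps/3$ gives the first claim, and $r=\delta$ gives the first term of the second. It remains to prove
\begin{equation}\label{eq:scale}
\mathbb E\,\#\{t:r/2<d_t\le r\}\le\tfrac{81}A(36R/\delta+81)^n\qquad(0<r\le\delta),
\end{equation}
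and to sum over $r=\delta,\delta/2,\dots$.

Let $\Gamma$ be the set of pairs $(\x,\h p)$ with $\h p\in\partial\zeta_{\h 0}(\x)$, $\|\x-\x^0\|\le R$ and $\|\h p\|\le4\delta$. Attach to each pair the vector $\h s=2\x+\h p$. By \eqref{eq:wc}, any two pairs satisfy $\langle\h p-\h p',\x-\x'\rangle\ge-\|\x-\x'\|^2$. Hence
\[
\|\x-\x'\|\le\|\h s-\h s'\|,\qquad\|\h p-\h p'\|\le\|\h s-\h s'\| .
\]
Choose a maximal family $(\x_k,\h p_k)\in\Gamma$ whose vectors $\h s_k$ are $r$-separated. These vectors lie in a ball of radius $2R+4\delta$, so there are at most $((4R+9\delta)/r)^n$ of them. The family does not depend on $\h c$.

Suppose $r/2<d_t\le r$. Then $(\x^t,\h c+\boldsymbol\xi^t)\in\Gamma$ by Lemma~\ref{lem:dec} and (A2). Assign $t$ to an index $k$ whose $\h s_k$ is within $r$ of the vector attached to this pair. This forces $\|\h p_k-\h c\|\le4r$. The unit ball has volume at most $(2\pi e/n)^{n/2}$, so a given $k$ receives an iterate with probability at most $(9r/\delta)^n$.

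Two iterates assigned to the same $k$ are within distance $2r$. By \eqref{eq:wc} their objective values differ by at most $8r^2$, so their values of $V$ differ by at most $10r^2$. Between consecutive such iterates, $V$ drops by more than $Ar^2/8$. Thus $k$ receives at most $1+80/A\le81/A$ iterates. Multiplying the three bounds gives \eqref{eq:scale}.
\end{proof}

\begin{remark}
Estimate \eqref{eq:scale} also gives $\sum_td_t<\infty$ almost surely. The whole sequence then converges, and its limit is d-stationary by \eqref{eq:wc}.
\end{remark}

For $g\in\mathcal G_\Lambda$, the assumptions hold with $\x^0=\h 0$, $R=4$, $\Delta=3$ and $\rho=3\Lambda$. Markov's inequality gives a constant $C=C(\Lambda)$ such that
\begin{equation}\label{eq:upperQ}
Q_\Lambda(n,\eps)\le\min\{C\eps^{-2},\ C^n\log(2/\eps)\}\qquad(0<\eps\le1).
\end{equation}

\subsection{Averaging out the tilt}\label{sec:avg}

The next lemma says that an average of sines reproduces the force applied to it. The error does not grow as the wavelength $r$ becomes small compared with the tilt.

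\begin{lemma}\label{lem:avg}
Fix $r>0$, $\eta\in(0,1)$ and $\theta\in\{\pm1\}^N$. Let $c_1/r,\dots,c_N/r$ be independent and uniform modulo $2\pi$. With probability at least $1-(4/\eta)e^{-N\eta^2/8}$, the following holds for all $|M|\le\frac12$ and all $\x\in\R^N$:
\[
\frac1N\sum_k\Big|\frac{x_k-c_k}r-M\theta_k\cos\frac{x_k}r\Big|\le\eta
\quad\Longrightarrow\quad
\Big|\frac2N\sum_k\theta_k\sin\frac{x_k}r-M\Big|\le10\eta .
\]
\end{lemma}

\begin{proof}
The map $t\mapsto t-M\theta_k\cos t$ has derivative $1+M\theta_k\sin t\ge\frac12$ and commutes with shifts by $2\pi$. Let $\tau_k(M)$ be the preimage of $c_k/r$. A change of variables gives
\begin{equation}\label{eq:mean}
\mathbb E\,[2\theta_k\sin\tau_k(M)]=\frac1{2\pi}\int_0^{2\pi}2\theta_k\sin t\,(1+M\theta_k\sin t)\,dt=M .
\end{equation}
Put $Y(M)=\frac2N\sum_k\theta_k\sin\tau_k(M)-M$. Hoeffding's inequality gives $\Pr(|Y(M)|>\eta)\le2e^{-N\eta^2/8}$. Apply it on an $\eta$-net of $[-\frac12,\frac12]$ with at most $2/\eta$ points. Since $|\tau_k'|\le2$, the function $Y$ is $5$-Lipschitz. Thus $\sup|Y|\le6\eta$ with the stated probability. The hypothesis on $\x$ gives $\frac1N\sum_k|x_k/r-\tau_k(M)|\le2\eta$, which adds an error of at most $4\eta$.
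\end{proof}

\subsection{A family of hard functions}\label{sec:hard}

Fix a perfect square $K\ge4$. In the rest of Section~\ref{sec:theory}, constants depend only on $K$.

\paragraph{The tree.}
Let $\mathcal T$ be a rooted ordered tree with $T$ nodes, each having at most $K$ children. The root $o$ has depth $0$. For a node $w$ we use the following notation:
\begin{itemize}
\item $|w|$ is its depth, and $w1$ is its first child;
\item $\Anc(w)$ is the set of its proper ancestors;
\item $\Lft(w)$ is the set of earlier siblings of $w$ and of its ancestors;
\item $i(w)=|\Lft(w)|$ is its \emph{load}.
\end{itemize}
Suppose that all depths are at most $J$ and all loads are at most $D$.

\paragraph{Switches.}
Set
\[
q=5\sqrt K,\qquad S=\frac1{100K},\qquad a=\frac{S^2}{10^4K},\qquad a_b=a(1+2^{-b}),
\]
and choose an integer $B\ge2$ with $\sum_{b\ge B-1}25^{-b}2^{b+3}\le a^2/4$. Let $\chi$ be smooth and nondecreasing, with $\chi=0$ on $(-\infty,0]$, $\chi=1$ on $[1,\infty)$ and $\chi'\le2$. Define
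\begin{gather*}
\phi(u)=\chi(u/S-1),\qquad
\psi_b(u)=\begin{cases}\phi(u),&1\le b<B,\\[2pt]
\chi\big(\frac{u-a_{b+1}}{a_b-a_{b+1}}\big),&b\ge B,\end{cases}\\
H(u)=4S\int_{-\infty}^u\chi(t/a-2)\big(1-\chi(t/S-2)\big)\,dt .
\end{gather*}
All these functions vanish on $(-\infty,a]$, and $\psi_b\le\psi_{b+1}$. Moreover, $0\le H\le12S^2$ and $0\le H'\le4S$, with $H=0$ on $(-\infty,2a]$ and $H'=4S$ on $[3a,2S]$.

Give each node a real variable $u_w$, and put
\begin{align*}
\beta_w&=\prod_{v\in\Lft(w)}\phi(u_v)\prod_{v\in\Anc(w)}\big(1-\psi_{|w|-|v|}(u_v)\big),\\
\gamma_w&=\begin{cases}\beta_w,&w\text{ a leaf},\\
\beta_w-\beta_{w1}\big(1-\prod_{v\text{ child of }w}\phi(u_v)\big),&\text{otherwise}.\end{cases}
\end{align*}
The value of $\beta$ at a child is at most its value at the parent, so $0\le\gamma_w\le\beta_w\le1$. Finally, let
\begin{equation}\label{eq:U}
U_w=\beta_wH(u_w)+5a\gamma_wu_w,\qquad U=\sum_wq^{-2|w|}U_w,\qquad M_v=q^{2|v|}\frac{\partial U}{\partial u_v}.
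\end{equation}
We call $5a\gamma_wu_w$ the \emph{gate} of $w$, and $M_v$ the \emph{pull} on $v$.

The design is as follows. Lemma~\ref{lem:avg} will force $u_v\approx M_v$ at a stationary point. A node is off when $u_v\approx0$ and on when $u_v>2S$. Once all its children are on, its gate supplies a small pull $5a$, and $H$ then turns it on. The resulting gain pays for releasing its descendants. The cutoffs $\psi_b$ with $b\ge B$ release distant descendants earlier, which will let different depths share coordinates.

\begin{lemma}[pulls]\label{lem:pull}
For $\h u\in[-2,2]^{\mathcal T}$, every node $v$ satisfies $|M_v|\le\frac12$ and the following.
\begin{enumerate}
\item[(i)] If $u_v<S$, then $|M_v-\beta_vH'(u_v)-5a\gamma_v|\le a/4$. If $u_v\le a$, then $M_v=5a\gamma_v$.
\item[(ii)] If $\beta_v=1$ and $3a\le u_v\le2S$, then $M_v\ge11S/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
Apart from $\beta_vH'(u_v)+5a\gamma_v$, the pull comes from factors $\phi(u_v)$ and $1-\psi_b(u_v)$. These occur in $U_w$ only if $w$ is the parent of $v$, or lies in the subtree of $v$ or of a later sibling. Recall that $K/q^2=1/25$. There are three kinds of contribution.

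First, differentiate $\phi(u_v)$ in the terms $\beta_wH(u_w)$, using $\phi'H\le24S$. The proper descendants of $v$ contribute between $-24S\sum_{b\ge1}25^{-b}=-S$ and $0$. The subtrees of later siblings contribute between $0$ and $24KS\sum_{b\ge0}25^{-b}=25KS$.

Second, differentiate $\phi(u_v)$ in the gates. Each $\gamma_w$ is a signed sum of at most three products, and the weights $q^{2|v|-2|w|}$ sum to at most $27K$. The contribution has absolute value at most $27K\cdot10a\cdot6/S\le S/4$.

Third, differentiate $\psi_b(u_v)$ for $b\ge B$. This involves descendants at distance at least $B-1$. Since $\psi_b'\le2^{b+2}/a$ and $12S^2+30a\le1$, the contribution has absolute value at most $\sum_{b\ge B-1}25^{-b}2^{b+3}/a\le a/4$.

The first two contributions vanish unless $u_v\in(S,2S)$, and the third vanishes unless $u_v\in(a,2a)$. This gives (i), (ii) and $|M_v|\le30KS<\frac12$.
\end{proof}

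\begin{lemma}[sparsity]\label{lem:sparse}
There is a constant $W$ such that, at every $\h u$:
\begin{enumerate}
\item[(i)] at most $W$ nodes $w$ of each load have a nonzero first or second partial derivative of $U_w$;
\item[(ii)] at most $W$ nodes $v$ of each depth have $M_v\ne0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call $w$ \emph{live} if $\beta_w>0$. Ancestors of live nodes are live, and $U_w\ne0$ only at live nodes. The \emph{spine} starts at the root and repeatedly moves to the last live child.

A live node off the spine lies in the subtree of an earlier sibling $h$ of a spine node. Then $u_h>S$, so $\psi_b(u_h)=1$ for $b\ge B$, and the live node is fewer than $B$ levels below $h$. These nodes $h$ have distinct loads, and there are at most $K$ of each depth. Hence the number of live nodes off the spine is bounded for each load and for each depth.

Now let $w$ be on the spine, and suppose that the spine continues $B+1$ levels below $w$. The node at that level is live, so $u_v<a_{|w|-|v|+B+1}$ for every spine node $v$ with $|v|\le|w|+1$. It follows that $H(u_w)=0$, that $\beta_{w1}=\beta_w$, and that $\phi$ vanishes at the spine child of $w$. Thus $\gamma_w=0$ and $U_w=0$. So at every point, boundedly many nodes of each load have $U_w\ne0$, and boundedly many nodes of each depth are live.

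Let $E$ be the set of nodes $w$ for which $U_w$ has a nonzero first or second partial derivative at $\h u$. For each $w\in E$, the open set $\{U_w\ne0\}$ is dense near $\h u$. Hence there is a point at which all these $U_w$ are nonzero, which gives (i). If $M_v(\h u)\neq0$, then $u_v$ occurs in some $U_w$ with $w\in E$. So $v$ is the root or a child of a node that is live at that point, which gives (ii).
\end{proof}

\paragraph{Embedding in $\R^n$.}
Put $\eta=a/40$, and choose an integer $P\ge B$ with $W\sum_{b\ge P}q^{-b}\le\eta$. For $n\ge(D+1)P$, take $(D+1)P$ disjoint blocks of $N=\lfloor n/((D+1)P)\rfloor$ coordinates. Node $w$ uses the block $I_w$ with label $(i(w),\,|w|\bmod P)$. Set
\[
r_l=\frac{q^{-l}}{\pi\sqrt n},\qquad\ell_l=r_l\sqrt N .
\]
Since $q$ is an integer, each $c_k/r_l$ is uniform modulo $2\pi$. Given vectors $\theta_w\in[-1,1]^{I_w}$, define
\begin{equation}\label{eq:g}
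u_w(\x)=\frac2N\sum_{k\in I_w}\theta_{w,k}\sin\frac{x_k}{r_{|w|}},\qquad g(\x)=-\frac{\ell_0^2}2\,U(\h u(\x)).
\end{equation}
The chain rule gives
\begin{equation}\label{eq:grad}
\partial_k\zeta_{\h c}(\x)=x_k-c_k-\sum_{w:\,k\in I_w}r_{|w|}M_w\theta_{w,k}\cos\frac{x_k}{r_{|w|}} .
\end{equation}

\begin{lemma}[regularity]\label{lem:reg}
There is a constant $C_0\ge1$ such that $|g|\le1$ and $\|\nabla^2g\|\le C_0$. The term of $g$ coming from the gate of $w$ has gradient of norm at most $C_0\ell_{|w|}$.
\end{lemma}

\begin{proof}
The bound on $|g|$ follows from $|U_w|\le1$, $\ell_0\le1$ and $\sum_wq^{-2|w|}\le25/24$.

Fix a direction $\h d$, and let $\h d_v$ be its restriction to $I_v$. The first two derivatives of $u_v$ along $\h d$ are bounded by $2\|\h d_v\|/\ell_{|v|}$ and $2\|\h d_v\|^2/\ell_{|v|}^2$.

The function $U_w$ is a signed sum of at most four products of univariate factors bounded by $1$. It involves at most $K$ nodes $v$ for each value of $b=|w|-|v|\ge-1$, and no others. A factor in $u_v$ has first and second derivatives bounded by $C2^b$ and $C4^b$. Since $q\ge4$, the product rule gives
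\[
\ell_{|w|}|\partial_{\h d}U_w|\le C\Sigma_w,\qquad\ell_{|w|}^2|\partial^2_{\h d}U_w|\le C\Sigma_w^2,\qquad\Sigma_w=\sum_v2^{-b}\|\h d_v\|,
\]
where the sum runs over the nodes involved. The first bound also holds for the gate alone, which proves the last claim.

These nodes satisfy $|i(v)-i(w)|\le K(b+2)$. Let $\h d^{(i)}$ be the restriction of $\h d$ to the blocks of load $i$. By the Cauchy--Schwarz inequality,
\[
\Sigma_w^2\le C\sum_v2^{-b}\|\h d_v\|^2\le C\sum_i2^{-|i-i(w)|/K}\|\h d^{(i)}\|^2 .
\]
By Lemma~\ref{lem:sparse}(i), at most $W$ nodes of each load contribute to $\partial_{\h d}^2g$. Summing over them gives $|\partial^2_{\h d}g|\le C\|\h d\|^2$.
\end{proof}

The next lemma locates all approximate stationary points, including saddle points.

\begin{lemma}[stationary points]\label{lem:stat}
Fix sign vectors $\theta_w\in\{\pm1\}^{I_w}$, and let $\eps\le\eta\ell_J/2$. With probability at least $1-(4T/\eta)e^{-N\eta^2/8}$ over $\h c$, every $\eps$-stationary point of $\zeta_{\h c}$ satisfies $u_o>2S$.
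\end{lemma}

\begin{proof}
With the stated probability, the conclusion of Lemma~\ref{lem:avg} holds for every node. Fix such a tilt and an $\eps$-stationary point. Call a node $v$ \emph{ready} if
\begin{itemize}
\item $u_h>2S$ for all $h\in\Lft(v)$;
\item $u_p<S$ for all $p\in\Anc(v)$;
\item $u_p\le a$ for all $p\in\Anc(v)$ with $|v|-|p|\ge B$.
\end{itemize}
A ready node has $\beta_v=1$, and its ancestors and earlier siblings are ready. The root is ready.

\emph{Step 1: a ready node $v$ satisfies $|u_v-M_v|\le a/4$.}
We first show that every $w\ne v$ with $|w|\le|v|$ either uses a different block or has $M_w=0$. The following cases are exhaustive.
\begin{itemize}
\item If $w\in\Lft(v)$, or $w$ is a later sibling of $v$, then $i(w)\ne i(v)$.
\item If $w$ is a proper descendant of some $h\in\Lft(v)$, then every product in \eqref{eq:U} involving $u_w$ contains a factor $1-\psi_b(u_h)=0$.
\item If $w$ lies in the subtree of a later sibling of some $p\in\Anc(v)$, then every such product contains $\phi(u_p)=0$.
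\item If $w\in\Anc(v)$ and $I_w=I_v$, then $|v|-|w|\ge P\ge B$. Hence $u_w\le a$ and $\beta_w=\beta_{w1}=1$, and $\phi$ vanishes at the child of $w$ leading to $v$. So $\gamma_w=0$, and $M_w=0$ by Lemma~\ref{lem:pull}(i).
\end{itemize}
Any remaining node using $I_v$ has depth at least $|v|+P$. By Lemmas~\ref{lem:pull} and~\ref{lem:sparse}(ii), these nodes contribute at most $\eta r_{|v|}/2$ to each entry of \eqref{eq:grad}. Also,
\[
\frac1N\sum_{k\in I_v}|\partial_k\zeta_{\h c}|\le\frac\eps{\sqrt N}\le\frac{\eta r_{|v|}}2 .
\]
Lemma~\ref{lem:avg} now gives $|u_v-M_v|\le10\eta=a/4$.

\emph{Step 2: the possible states of a ready node.}
Step 1 and Lemma~\ref{lem:pull}(ii) exclude $u_v\in[3a,2S]$. So either $u_v>2S$ or $u_v<3a$. In the latter case, Lemma~\ref{lem:pull}(i) gives $|u_v-H'(u_v)-5a\gamma_v|\le a/2$, and therefore
\begin{equation}\label{eq:states}
\gamma_v\ne1,\qquad\text{and}\qquad\gamma_v=0\ \Longrightarrow\ u_v\notin(a,2a].
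\end{equation}

\emph{Step 3: the root is on.}
Suppose that $u_o\le2S$. Then there is a ready node $v$ with $u_v<3a$, and we choose one of maximal depth. We show that $\gamma_v=1$, which contradicts \eqref{eq:states}. This is immediate if $v$ is a leaf.

Suppose that $v1$ is ready. By maximality, $u_{v1}>2S$, so the next child is ready as well. Continuing in this way, every child has value above $2S$, and $\gamma_v=1$.

Suppose instead that $v1$ is not ready. Then its ancestor $p$ at distance $B$ has $u_p>a$. This node is a proper ancestor of $v$, so it is ready and $u_p<3a$. Its child leading to $v$ is ready and has value below $S$. Hence $\beta_p=\beta_{p1}=1$ and $\gamma_p=0$. By \eqref{eq:states}, $u_p>2a$. Thus $\psi_B(u_p)=1$ and $\beta_{v1}=0$, and again $\gamma_v=1$.
\end{proof}

\subsection{A lower bound for all algorithms}\label{sec:lower}

Number the nodes $1,\dots,T$ in postorder: list the subtrees of the children from first to last, and then the node itself. The root has number $T$. Let $g_t$ be the function \eqref{eq:g} with $\theta_w$ replaced by $0$ for all $w>t$.

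\begin{lemma}[one node at a time]\label{lem:chain}
If $t\ge1$ and $u_w(\x)<a$ for all $w\ge t$, then $g=g_t$ near $\x$.
\end{lemma}

\begin{proof}
On the region where $u_w<a$ for all $w\ge t$, these variables enter $U$ only as the last factors of their gates. It suffices to show that $\gamma_w=0$ there for every $w>t$.

If $w$ is a leaf, then node $w-1$ belongs to $\Lft(w)$, so $\beta_w=0$. Otherwise, node $w-1$ is the last child of $w$, so $\gamma_w=\beta_w-\beta_{w1}$. The node $w$ and its ancestors all have numbers above $t$, and hence $\beta_{w1}=\beta_w$.
\end{proof}

\begin{theorem}\label{thm:tree}
For each perfect square $K\ge4$, there are constants $\Lambda$ and $C$ with the following property. Let an ordered tree have $T$ nodes, at most $K$ children per node, depths at most $J$ and loads at most $D$. Suppose that
\[
n\ge C(D+1)\log(2T),\qquad\eps\le\frac{(25K)^{-J/2}}{C\sqrt{D+1}} .
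\]
Then, for every algorithm making fewer than $T$ queries, there is a $g\in\mathcal G_\Lambda$ on which it finds an $\eps$-stationary point with probability at most $1/(3T)$. In particular, $Q_\Lambda(n,\eps)\ge T$.
\end{theorem}

\begin{proof}
Take $\Lambda=C_0+4C_0/a$. Draw the entries of all the $\theta_w$ as independent uniform signs, independently of $\h c$. By Lemma~\ref{lem:reg}, $g$ and every $g_t$ belong to $\mathcal G_\Lambda$, and their proximal problems are $(\rho-C_0)$-strongly convex for $\rho\ge\Lambda$. Since $N/n\ge1/(2(D+1)P)$, we have $\eps\le\eta\ell_J/2$ when $C$ is large.

Condition on $\h c$ and on the algorithm's random choices. Consider a simulated run in which the $t$-th query is answered using $g_t$. That query depends only on $\theta_1,\dots,\theta_{t-1}$. Let $\x_t'$ and $\x_t$ be its proximal points for $g_{t-1}$ and $g_t$, and let $\bar\x$ be the output. Consider the events
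\begin{equation}\label{eq:events}
u_t(\x'_t)<a/2,\qquad u_w(\x_t)<a/2\quad(w>t),\qquad u_T(\bar\x)<a/2 .
\end{equation}
There are at most $T^2$ of them. In each, the point is independent of the sign vector being tested. By Hoeffding's inequality, each fails with probability at most $e^{-Na^2/32}$.

Suppose that they all hold. Near $\x_t'$, the difference $g_t-g_{t-1}$ is the term coming from the gate of node $t$. Writing $l$ for the depth of this node, Lemma~\ref{lem:reg} and strong convexity give
\[
\|\x_t-\x'_t\|\le\frac{C_0\ell_l}{\rho-C_0}\le\frac{a\ell_l}4 .
\]
The function $u_t$ is $(2/\ell_l)$-Lipschitz, so $u_t(\x_t)<a$. By Lemma~\ref{lem:chain}, $g=g_t$ near $\x_t$. Thus $\x_t$ satisfies the optimality condition of the proximal problem for $g$ and is its unique solution. Every simulated answer is therefore the true answer. The true run also outputs $\bar\x$, and $u_o(\bar\x)<2S$.

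By Lemma~\ref{lem:stat}, the algorithm succeeds with probability at most
\[
T^2e^{-Na^2/32}+(4T/\eta)e^{-N\eta^2/8},
\]
which is at most $1/(3T)$ for large $C$. This probability is averaged over the signs, so some fixed choice of signs gives the same bound.
\end{proof}

\begin{remark}
Beyond independence of the entries, the law of the tilt enters the lower bound only through \eqref{eq:mean}. Suppose instead that the variables $\sqrt n\,c_k$ are independent with any fixed density, for example Gaussian. As $r\sqrt n\to0$, the law of $c_k/r$ modulo $2\pi$ tends to the uniform law in total variation. After all the $r_l$ are reduced by a constant factor, the proof applies with constants that also depend on the density.
\end{remark}

\section{Two case studies}\label{sec:cases}

Two choices of tree address the two terms of \eqref{eq:upperQ}.

\subsection{Complete trees: dependence on the accuracy}

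\begin{theorem}\label{thm:eps}
For every $\alpha>0$ there are constants $\Lambda$, $C$ and $\eps_0>0$ such that
\[
\eps^{-2+\alpha}\le Q_\Lambda(n,\eps)\le C\eps^{-2}
\]
whenever $0<\eps\le\eps_0$ and $n\ge C\log^2(1/\eps)$. Both ADMM and LADMM attain the upper bound.
\end{theorem}

\begin{proof}
The upper bound is \eqref{eq:upperQ}. Choose a perfect square $K\ge4$ with $2\log K/\log(25K)>2-\alpha$. The complete $K$-ary tree of depth $J$ has $D=(K-1)J$ and $K^J\le T\le2K^J$. Take the largest $J$ allowed by the condition on $\eps$ in Theorem~\ref{thm:tree}. As $\eps\to0$,
\[
J=(2+o(1))\frac{\log(1/\eps)}{\log(25K)} .
\]
Hence $T\ge\eps^{-2+\alpha}$ for small $\eps$, and $(D+1)\log(2T)=O(\log^2(1/\eps))$.
\end{proof}

In particular, computing $O(\sqrt n)$ digits of stationarity takes $2^{\Omega(\sqrt n)}$ queries, although $L$, $\sigma$, $R$, $\Delta$ and $1/\delta$ are all bounded by constants. This answers the question in the introduction.

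\subsection{Trees of bounded load: dependence on the dimension}

\begin{theorem}\label{thm:dim}
There is an absolute constant $\Lambda$ with the following property. For every integer $m\ge1$ there is $\kappa>0$ such that, for all large $n$, some $\eps\in(0,1/e)$ satisfies
\[
Q_\Lambda(n,\eps)\ge2^{\kappa n}\log^m(1/\eps).
\]
Consequently,
\[
\sup_{0<\eps<1/e}\frac{Q_\Lambda(n,\eps)}{\log^m(1/\eps)}=2^{\Theta(n)} .
\]
\end{theorem}

\begin{proof}
Take $K=4$. Use the tree of words over $\{1,2\}$ of length at most $J$ that contain at most $m+1$ letters equal to $2$. Its loads are at most $D=m+1$, and for $J\ge m+1$,
\[
\Big(\frac J{m+1}\Big)^{m+1}\le T\le(J+1)^{m+2}.
\]
Let $J=\lfloor2^{2\kappa n}\rfloor$. If $\kappa$ is small enough in terms of $m$, the dimension condition of Theorem~\ref{thm:tree} holds for large $n$. Take $\eps=10^{-J}/(C\sqrt{m+2})$. For large $n$ we have $\log(1/\eps)\le3J$ and $T\ge2^{\kappa n}(3J)^m$, which proves the first claim. The second follows from the first and \eqref{eq:upperQ}.
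\end{proof}

\section{Conclusion}\label{sec:concl}

After a random tilt, ADMM and LADMM reach $\eps$-stationarity in $O(\min\{\eps^{-2},C^n\log(1/\eps)\})$ expected iterations, with no KL or semi-algebraic assumption. Neither the exponent $2$ nor the exponential dependence on $n$ can be removed by any algorithm in our query model. Fast convergence on high-dimensional weakly convex problems therefore needs an explanation beyond genericity under linear perturbations.

Some questions remain open. The complexity is $\eps^{-o(1)}$ when $n=o(\log(1/\eps))$ and nearly $\eps^{-2}$ when $n\ge C\log^2(1/\eps)$, but we have not located the transition between these ranges. The constant $\Lambda$ in Theorem~\ref{thm:eps} grows as $\alpha\to0$. Finally, our lower bounds treat $g$ as a black box and do not decide the case of explicit separable penalties.

\end{document}
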